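\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\corr}{\mathrm{corr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}

\title{The Exact Threshold for Quantum Advantage in\\ Non-Adaptive Tolerant Junta Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

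\begin{document}
\maketitle

\begin{abstract}
We determine for which constant distance parameters tolerant junta testing has an efficient non-adaptive quantum algorithm. The task is to decide whether a Boolean function is $\eps_1$-close to a $k$-junta or $\eps_2$-far from all $k$-juntas. Tal and Yuan (2026) showed that the non-adaptive Fourier-sampling tester of Bao, Liu, Yao, Ye, and Zhang solves it with $\poly(k)$ queries when $\eps_2>2\eps_1(1-\eps_1)$, and asked about the remaining parameters.

We prove that for all constants $0<\eps_1<\eps_2\le 2\eps_1(1-\eps_1)$, equality included, every non-adaptive quantum tester makes $2^{\Omega(\sqrt k)}$ queries. This matches the known classical upper bound up to logarithmic factors in the exponent. For $\eps_1=1/4$, for instance, the complexity is polynomial for every constant $\eps_2>3/8$ and $2^{\tilde\Theta(\sqrt k)}$ at $\eps_2=3/8$. Our method also shows that tolerant monotonicity testing, for some constant distance parameters, requires $2^{\Omega(n^{1/4})}$ non-adaptive quantum queries. We prove no lower bounds for adaptive testers.

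The main ingredient is a pair of random functions on the hypercube whose restrictions to any \emph{two} sets of small diameter are identically distributed. Up to negligible error, one always has bias $\pm\tau$, while the other is constant with probability $\tau^2$ and balanced otherwise.
\end{abstract}

\section{Introduction}

A $k$-junta is a function $f:\{0,1\}^n\to\{\pm1\}$ whose value is determined by some $k$ of its variables. Fischer, Kindler, Ron, Safra, and Samorodnitsky~\cite{FKRSS04} showed that juntas can be told apart from functions far from all juntas with a number of queries that does not depend on $n$. For constant distance, the answer is now known to be $\Theta(k\log k)$ classical queries~\cite{Bla09,Sag18} and $\tilde\Theta(\sqrt k)$ quantum queries~\cite{ABRW16,BKT20,KMSS26}.

\paragraph{Tolerant Testing.}
In the tolerant model of Parnas, Ron, and Rubinfeld~\cite{PRR06}, noisy juntas must be accepted as well. A $(k,\eps_1,\eps_2)$-tolerant junta tester accepts functions within distance $\eps_1$ of a $k$-junta and rejects functions at distance at least $\eps_2$ from all $k$-juntas, each with probability at least $2/3$. We will mostly use the corresponding correlations
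\[
\tau_1=1-2\eps_1,\qquad \tau_2=1-2\eps_2 .
\]
A tester is \emph{non-adaptive} if it makes all its queries in parallel. A non-adaptive quantum tester may entangle its queries arbitrarily and then apply any joint measurement.

Classically, Chen, De, Li, Nadimpalli, and Servedio~\cite{CDLNS24} proved a non-adaptive lower bound of $2^{\Omega(\sqrt k)}$ for certain constant parameters. Nadimpalli and Patel~\cite{NP24} gave a non-adaptive tester with $2^{\tilde O(\sqrt k)}$ queries for all constant parameters. Adaptivity reduces this to $2^{\tilde O(k^{1/3})}$~\cite{CPS26}, and adaptive lower bounds of the form $k^{\Omega(\log(1/(\eps_2-\eps_1)))}$ appear in~\cite{CP23,TY26}.

Quantum testers can do far better. Bao, Liu, Yao, Ye, and Zhang~\cite{BLYYZ26} gave a non-adaptive tester that uses $O(k\log k)$ Fourier samples for constants with $\eps_2>4\eps_1$. Tal and Yuan~\cite{TY26} extended its analysis to all parameters with
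\[
\tau_2<\tau_1^2,\qquad\text{equivalently}\qquad \eps_2>2\eps_1(1-\eps_1),
\]
and used it to obtain a super-polynomial advantage over adaptive classical testers.

The square in this condition comes from one application of the Cauchy--Schwarz inequality, and the tester uses the oracle only to draw Fourier samples. Either step could be wasteful. Tal and Yuan accordingly ask whether efficient quantum testers exist for $\tau_2\ge\tau_1^2$. The quantum lower bounds cited above are only polynomial, and so do not exclude a non-adaptive one.
\begin{quote}
\emph{Is the curve $\tau_2=\tau_1^2$ a limitation of Fourier sampling, or of every non-adaptive quantum algorithm?}
\end{quote}

\subsection{Main Result}

We show that the curve is exactly where the non-adaptive quantum advantage ends.

\begin{theorem}[Main Result]\label{thm:main}
Fix constants $0<\tau_2<\tau_1<1$. The non-adaptive query complexity of tolerant $k$-junta testing is as follows.
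\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|cc}
 & \tau_2<\tau_1^2 & \tau_2\ge\tau_1^2\\ \hline
\text{quantum} & \poly(k) & 2^{\tilde\Theta(\sqrt k)}\\
\text{classical} & 2^{\tilde\Theta(\sqrt k)} & 2^{\tilde\Theta(\sqrt k)}
\end{array}
\]
In the three exponential entries the lower bound is $2^{\Omega(\sqrt k)}$, and it holds for functions of at most $2k$ variables.
\end{theorem}

Our contribution is the quantum lower bound. The upper bounds are from~\cite{BLYYZ26,TY26,NP24}. Exponential classical lower bounds for particular parameters are from~\cite{CDLNS24,BLYYZ26}, and the version for all constants is a by-product of our construction.

The quantum lower bound also holds for small correlations, and it quantifies how the cost grows as the parameters approach the curve.

\begin{theorem}\label{thm:quantum}
For every $\theta\in(0,1)$ there is $c>0$ such that the following holds for all large $k$. Let $2^{-k^{0.49}}\le\tau_1\le\theta$ and $\tau_1^2/2\le\tau_2<\tau_1$, and put $\gamma=\max\{\tau_1^2-\tau_2,0\}$. Then every non-adaptive quantum tolerant $k$-junta tester with parameters $\tau_1,\tau_2$ makes at least
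\[
c\cdot\min\Big\{1/\gamma,\ 2^{c\sqrt{k/\log(2/\tau_1)}}\Big\}
\]
queries, where $1/0=\infty$. This holds for functions of at most $2k$ variables.
\end{theorem}

For example, take $\eps_1=1/2-1/k$. Tal and Yuan's tester is efficient for $\eps_2=1/2-1/(2k^2)$. For $\eps_2=1/2-2/k^2$, every non-adaptive quantum tester needs $2^{\Omega(\sqrt{k/\log k})}$ queries.

Theorem~\ref{thm:main} also identifies the best approximation ratio. The ratio $\eps_2/\eps_1=2$ can be achieved with $\poly(k)$ non-adaptive quantum queries for every constant $\eps_1\in(0,1/4)$. Any fixed ratio below $2$ requires $2^{\Omega(\sqrt k)}$ such queries once the constant $\eps_1$ is small enough.

\paragraph{Adaptivity Versus Quantum Queries.}
For constants $\tau_2\ge\tau_1^2$, the adaptive classical tester of~\cite{CPS26} is super-polynomially better than every non-adaptive quantum tester. The gap is exponential for \emph{relaxed} testing, in which only functions far from all $k'$-juntas must be rejected, for some $k'\ge k$. Iyer, Tal, and Whitmeyer~\cite{ITW21} solve this problem with $\poly(k)$ adaptive classical queries and $k'=O(k)$, for all constant parameters.

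\begin{theorem}\label{thm:relaxed}
Fix constants $0<\tau_1^2<\tau_2<\tau_1<1$. There is $c>0$ such that for all large $k$ and all $k\le k'\le k^2$, distinguishing correlation at least $\tau_1$ with some $k$-junta from correlation at most $\tau_2$ with all $k'$-juntas requires $c\cdot2^{ck/\sqrt{k'\log k'}}$ non-adaptive quantum queries.
\end{theorem}

\paragraph{Monotonicity.}
The method also extends the classical monotonicity lower bound of~\cite{CDLNS24} to quantum algorithms.

\begin{theorem}\label{thm:mono}
There are constants $0<\eps_1<\eps_2<1/2$ such that distinguishing $n$-variable Boolean functions that are $\eps_1$-close to monotone from those that are $\eps_2$-far from monotone requires $2^{\Omega(n^{1/4})}$ non-adaptive quantum queries.
\end{theorem}

\subsection{Proof Overview}

\paragraph{The Classical Proof.}
We use the framework of Pallavoor, Raskhodnikova, and Waingarten~\cite{PRW22}, as developed in~\cite{CDLNS24,NP24}. A hidden random set $S$ of $k$ out of $2k$ variables splits the cube into $2^k$ \emph{cells}, one for each assignment to $S$. Each cell receives an independent random function of the other variables, which we call a \emph{gadget}. The correlation with the best $S$-junta is the average absolute bias of the gadgets.

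Two points at distance $d$ lie in a common cell with probability at most $2^{-d}$. So a fixed set of $2^{o(\sqrt k)}$ queries typically meets each cell in a \emph{cluster}, that is, a set of diameter $o(\sqrt k)$. To fool a classical tester, it is enough to find two gadgets with different absolute biases that look the same on one cluster.

\paragraph{Indistinguishability.}
As in the polynomial method~\cite{BBCMW01}, the acceptance probability of a quantum algorithm is a sum over \emph{pairs} of query tuples. If the algorithm is non-adaptive, then almost all of its amplitude is on tuples that meet each cell in a cluster. The two tuples of a pair can still meet a cell in two distant clusters. We therefore need gadgets that look the same on any two clusters.

This condition explains the curve. Two independent points of a cell reveal the second moment of the bias. A gadget of bias $\pm\tau$ has second moment $\tau^2$. Any gadget with the same second moment has expected absolute bias at least $\tau^2$, with equality only if it is constant with probability $\tau^2$ and balanced otherwise. To reach the curve, we must make these two extreme cases agree on every pair of clusters.

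\paragraph{An Unsuccessful Attempt.}
The simplest gadget of bias $\pm\tau$ consists of independent biased bits. It is almost never constant on a large cluster, whereas the other gadget is constant with probability $\tau^2$. One can instead cut the cube into slabs by Hamming weight and give each slab a single sign. But two clusters on slab boundaries then see four signs. If all quadruples of signs were identically distributed, the fourth moments of the bias would agree, and these moments are $\tau^4$ and $\tau^2$.

\paragraph{Our Strategy.}
We separate the slabs by thin buffers on which both gadgets are always $+1$. The slabs become \emph{islands}, and a cluster touches at most one of them. The constant function $+1$ is still available. Now set a uniformly random collection of $t$ islands to $-1$. The distribution seen on two islands is a quadratic polynomial in $t$, and the bias is an affine function of $t$. Hence only two moments of the bias need to match, and they do match for the following distributions:
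\[
\text{yes: }\ \pm\tau\ \text{ with probability }\tfrac{1\pm\tau}{2},
\qquad\qquad
\text{no: }\ 1\ \text{ with probability }\tau^2,\text{ and }0\text{ otherwise}.
\]

With whole islands this works for rational $\tau$. Rounding an irrational $\tau$ would cost too much, because on the curve itself all errors must be exponentially small. We therefore fill a few islands only partially, in pairwise independent amounts with a prescribed sum modulo $1$. The two-island distribution remains quadratic, and every real $\tau$ becomes attainable.

\subsection{Future Directions}

We answer Tal and Yuan's question for non-adaptive testers only. An adaptive tester can break our hard instances by first finding $S$ through influence estimates.

\begin{question}
For which constants $\tau_2\ge\tau_1^2$, if any, is there an adaptive quantum tester with $\poly(k)$ queries?
\end{question}

Their question of whether the advantage over adaptive classical testers can be exponential also remains open.

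\subsection{Organization}
Section~\ref{sec:prelim} fixes notation and states the results we use. Section~\ref{sec:gadget} constructs the gadgets. Section~\ref{sec:lb} proves Theorems~\ref{thm:main}, \ref{thm:quantum} and~\ref{thm:relaxed}, and Section~\ref{sec:mono} proves Theorem~\ref{thm:mono}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. We write $\overline S=[n]\setminus S$, and $\Delta(x,x')$ for Hamming distance.

\paragraph{Juntas.}
Let $\cJ_T$ be the set of Boolean functions that depend only on the variables in $T$, and let $\cJ_k$ be the set of $k$-juntas. For a class $\mathcal F$, put $\corr(f,\mathcal F)=\max_{g\in\mathcal F}\E_x[f(x)g(x)]=1-2\,\dist(f,\mathcal F)$. Put $\bias(h)=\E_z[h(z)]$. Let $f_T(x)$ be the average of $f$ over all points that agree with $x$ on $T$. The best $T$-junta is the sign of $f_T$, so
\begin{equation}\label{eq:corr}
\corr(f,\cJ_T)=\E_x|f_T(x)| .
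\end{equation}

The upper bounds in Theorem~\ref{thm:main} are the following two results.

\begin{theorem}[\cite{BLYYZ26,TY26}]\label{thm:qub}
If $\gamma=\tau_1^2-\tau_2>0$, there is a non-adaptive quantum tolerant $k$-junta tester with $\poly(k,1/\gamma)$ queries.
\end{theorem}

\begin{theorem}[\cite{NP24}]\label{thm:cub}
For all constants $0<\tau_2<\tau_1<1$, there is a non-adaptive classical tolerant $k$-junta tester with $2^{\tilde O(\sqrt k)}$ queries.
\end{theorem}

\paragraph{Quantum Query Algorithms.}
A non-adaptive $q$-query quantum algorithm consists of a unit vector
\[
\psi=\sum_{X,a}|X,a\rangle\otimes\psi_{X,a},\qquad X=(x^{(1)},\dots,x^{(q)})\in(\{0,1\}^n)^q,\quad a\in\{0,1\}^q,
\]
and an operator $0\preceq A\preceq I$, both independent of $f$. The vectors $\psi_{X,a}$ lie in an arbitrary workspace. The oracle $O_f$ multiplies $|X,a\rangle$ by $f_{X,a}=\prod_i f(x^{(i)})^{a_i}$, and the algorithm accepts with probability $\langle O_f\psi,AO_f\psi\rangle$. This oracle is equivalent to the bit-flip oracle under Hadamard gates on $a$. Randomness can be absorbed into the workspace.

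\paragraph{Concentration Bounds.}

\begin{lemma}[McDiarmid's inequality~\cite{McD89}]
Let $Z$ be a function of $m$ independent random variables that changes by at most $s$ when one variable changes. Then for $\eta>0$, each of $\Pr[Z\ge\E Z+\eta]$ and $\Pr[Z\le\E Z-\eta]$ is at most $\exp(-2\eta^2/(ms^2))$.
\end{lemma}

We also use two elementary facts.

\begin{fact}\label{fact:subset}
A uniformly random $s$-subset of an $n$-element set contains a fixed $d$-set with probability at most $(s/n)^d$. It is contained in a fixed $d$-set with probability at most $(d/n)^s$.
\end{fact}

List $\{0,1\}^\ell$ in order of nondecreasing Hamming weight, breaking ties in a fixed way. If $z$ has index $i\in\{0,\dots,2^\ell-1\}$ in this list, put $\pos(z)=i/2^\ell$.

\begin{fact}\label{fact:pos}
If $d\ge1$ is an integer and $\Delta(z,z')<d$, then $|\pos(z)-\pos(z')|\le d/\sqrt\ell$.
\end{fact}
\begin{proof}
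The points listed from $z$ to $z'$ lie in at most $d$ Hamming layers, and each layer has measure at most $1/\sqrt\ell$.
\end{proof}

\section{Gadgets That Agree on Two Clusters}\label{sec:gadget}

Fix an integer $J\ge2$ and a dimension $\ell$, large in terms of $J$. Put
\begin{equation}\label{eq:params}
K=32J^2,\qquad M=2K-16J,\qquad d=\Big\lfloor\frac{\sqrt\ell}{256J^3}\Big\rfloor,\qquad \eta_0=2M\cdot2^{-\ell}.
\end{equation}
A \emph{cluster} is a subset of $\{0,1\}^\ell$ whose pairwise distances are all less than $d$. A \emph{gadget} is a distribution over functions $h:\{0,1\}^\ell\to\{\pm1\}$. Two gadgets \emph{agree} on a set if their restrictions to it are identically distributed. For a gadget $\cB$, let $\cB[p]$ be the gadget that outputs the constant function $+1$ with probability $p$ and a sample from $\cB$ otherwise.

\begin{lemma}\label{lem:gadget}
For every real $\tau\in(0,1-1/J]$ there are gadgets $\cG$ and $\cB$ such that:
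\begin{enumerate}[label=(\roman*),noitemsep]
\item every $h$ in the support of $\cG$ has $|\bias(h)|\ge\tau-\eta_0$, and every $h$ in the support of $\cB$ has $|\bias(h)|\le\eta_0$;
\item $\cG$ and $\cB[\tau^2]$ agree on the union of any two clusters.
\end{enumerate}
There are also gadgets $\cG'$ and $\cB'$ that satisfy (i) and agree on any single cluster.
\end{lemma}

We first decide how much of each of $M$ islands to fill, and then place the islands in the cube.

\subsection{Random Vectors with a Prescribed Sum}

Call a pair $(N,t)$ \emph{admissible} if either $(N,t)=(0,0)$, or $N\ge3$ is an integer and $t$ is a real number with $N\le t\le M-N$.

\begin{definition}
For admissible $(N,t)$, the distribution $\Lambda(N,t)$ on $[0,1]^M$ is defined as follows. If $N=0$, output the zero vector. Otherwise:
\begin{enumerate}[noitemsep]
\item Draw $u_1,\dots,u_{N-1}$ independently and uniformly from $[0,1)$.
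\item Let $u_N\in[0,1)$ be the number for which $F=t-\sum_{i=1}^N u_i$ is an integer.
\item Output a uniformly random ordering of $u_1,\dots,u_N$, $F$ ones, and $Z=M-N-F$ zeros.
\end{enumerate}
\end{definition}

This is well defined because $0\le t-N<F\le t\le M-N$. The entries of the output always sum to $t$.

\begin{claim}\label{claim:quadratic}
Let $i\ne j$ and let $\phi$ be a bounded measurable function on $[0,1]^2$. There is a polynomial of total degree at most $2$ in $(N,t)$ that equals $\E_{v\sim\Lambda(N,t)}[\phi(v_i,v_j)]$ for all admissible $(N,t)$. If $\phi$ depends on only one argument, the degree can be taken to be at most $1$.
\end{claim}
\begin{proof}
Let $N\ge3$. The vector $(u_1,\dots,u_N)$ is uniform on the points of $(\mathbb R/\mathbb Z)^N$ with sum $t$. Its coordinates are therefore exchangeable, uniform, and pairwise independent. It follows that
\begin{equation}\label{eq:F}
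\E[F\mid u_1]=t-u_1-\frac{N-1}2,\qquad \E F=t-\frac N2,\qquad \E F^2=\Big(t-\frac N2\Big)^2+\frac N{12}.
\end{equation}
Since $(v_i,v_j)$ is exchangeable, we may assume that $\phi$ is symmetric. Summing over ordered pairs of distinct positions gives
\begin{align*}
M(M-1)\,\E\,\phi(v_i,v_j)={}&N(N-1)\int_{[0,1]^2}\phi\;+\;2N\,\E\big[F\phi(u_1,1)+Z\phi(u_1,0)\big]\\
&+\E[F(F-1)]\,\phi(1,1)+2\,\E[FZ]\,\phi(1,0)+\E[Z(Z-1)]\,\phi(0,0).
\end{align*}
Substitute $Z=M-N-F$ and apply~\eqref{eq:F}. Since $u_1$ is uniform for every $(N,t)$, each term becomes a polynomial of total degree at most $2$. At $(N,t)=(0,0)$ the first two terms vanish and~\eqref{eq:F} gives $\E F=\E F^2=0$. The polynomial then equals $M(M-1)\phi(0,0)$, which is the correct value for the zero vector.

For a function of one argument,
\[
M\,\E\,\phi(v_i)=N\int_0^1\phi+\Big(t-\frac N2\Big)\phi(1)+\Big(M-t-\frac N2\Big)\phi(0).
\]
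This is affine, and it is also correct at $(0,0)$.
\end{proof}

\begin{claim}\label{claim:moments}
For every $\tau\in(0,1-1/J]$ there are distributions $\pi_Y,\pi_N$ on admissible pairs, with the same moments of total degree at most $2$, such that:
\begin{itemize}[noitemsep]
\item under $\pi_Y$, always $t\in\{K(1-\tau),K(1+\tau)\}$;
\item under $\pi_N$, the pair is $(0,0)$ with probability $\tau^2$, and otherwise $t=K$.
\end{itemize}
\end{claim}
\begin{proof}
In both distributions we take $t=K\lambda$ and $N=4J\lambda+\xi$, where $\lambda$ and $\xi$ are random and $\E[\xi\mid\lambda]=0$. It then suffices to match $\E\lambda$, $\E\lambda^2$ and $\E\xi^2$.

For $\pi_Y$, draw $s\in\{\pm1\}$ with $\E s=\tau$ and set $\lambda=1-s\tau$. Then
\[
\E\lambda=1-\tau^2,\qquad \E\lambda^2=1-2\tau^2+\tau^2=1-\tau^2 .
\]
Obtain $N$ by rounding $4J\lambda$ up or down at random, preserving its conditional mean. Let $V=\E\xi^2$, so that $V\le1/4$.

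For $\pi_N$, set $\lambda=\xi=0$ with probability $\tau^2$. Otherwise set $\lambda=1$ and draw a symmetric $\xi\in\{-J,0,J\}$ with variance $V/(1-\tau^2)$. This is possible because $1-\tau^2\ge1/J$, so the required variance is at most $J/4\le J^2$. Again $\E\lambda=\E\lambda^2=1-\tau^2$ and $\E\xi^2=V$.

It remains to check admissibility. Whenever $\lambda\ne0$ we have $1/J\le\lambda\le2-1/J$, and $N$ is an integer with $4\le N\le8J$. Hence $t\ge32J\ge N$ and $t+N\le2K-24J\le M$.
\end{proof}

\subsection{Placing the Islands}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
For $i\in[M]$, the $i$th island is the interval $I_i=\big[\frac{i-1}M,\frac{i-1}M+\frac1{2K}\big)$. Points of different islands differ by more than
\[
\frac1M-\frac1{2K}=\frac{16J}{2KM}=\frac1{4JM}\ge\frac1{256J^3}\ge\frac d{\sqrt\ell}.
\]
By Fact~\ref{fact:pos}, the positions of a cluster meet at most one island.

For $v\in[0,1]^M$ define
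\[
h_v(z)=\begin{cases}-1&\text{if }\pos(z)\in\big[\frac{i-1}M,\ \frac{i-1}M+\frac{v_i}{2K}\big)\text{ for some }i\in[M],\\ +1&\text{otherwise.}\end{cases}
\]
The restriction of $h_v$ to a fixed cluster is thus a function of one fixed coordinate of $v$. Its restriction to two fixed clusters is a function of at most two fixed coordinates.

The fraction of points whose position lies in a given subinterval of $[0,1)$ is within $2^{-\ell}$ of the length of that interval. So if $\sum_iv_i=t$, then
\begin{equation}\label{eq:bias}
\big|\bias(h_v)-(1-t/K)\big|\le2M\cdot2^{-\ell}=\eta_0 .
\end{equation}

Let $\cG$ be the distribution of $h_v$ for $(N,t)\sim\pi_Y$ and $v\sim\Lambda(N,t)$. Define $\cB$ in the same way from $\pi_N$ conditioned on $t=K$. Part (i) follows from~\eqref{eq:bias}. The zero vector gives the constant function $+1$, so $\pi_N$ itself yields the gadget $\cB[\tau^2]$. By Claim~\ref{claim:quadratic}, the probability of any given pattern on two clusters is the expectation of a fixed polynomial of degree at most $2$ in $(N,t)$. By Claim~\ref{claim:moments}, this expectation is the same under $\pi_Y$ and $\pi_N$. This proves (ii).

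For $\cG'$, take $N=3$ and $t=K(1\pm\tau)$ with a uniform sign. For $\cB'$, take $(N,t)=(3,K)$. These pairs are admissible, and (i) again follows from~\eqref{eq:bias}. The first moments of $(N,t)$ match, so $\cG'$ and $\cB'$ agree on each cluster by the last part of Claim~\ref{claim:quadratic}.
\end{proof}

\section{Quantum Lower Bound}\label{sec:lb}

We now assemble gadgets into hard instances, bound their correlation with juntas, and show that non-adaptive quantum algorithms cannot distinguish them.

\subsection{Hard Distributions}

Besides the parameters in~\eqref{eq:params}, we use a block size $b\ge1$. Put
\[
n=k+b\ell,\qquad \eta=\max\{\eta_0,2^{-k/4}\}.
\]
In all our applications $n\le4k^2$, and $o(1)$ refers to $k\to\infty$.

\begin{definition}
For a gadget $\cH$, the distribution $\cD(\cH)$ on functions $f:\{0,1\}^n\to\{\pm1\}$ is as follows. Draw a uniformly random $k$-subset $S\subseteq[n]$. For each $y\in\{0,1\}^S$, independently draw
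\begin{itemize}[noitemsep]
\item a uniform sign $\sigma_y$,
\item a function $h_y\sim\cH$, and
\item a uniformly random ordered partition of $\overline S$ into $\ell$ blocks of size $b$.
\end{itemize}
For $z\in\{0,1\}^{\overline S}$, let $P_y(z)\in\{0,1\}^\ell$ list the parities of $z$ on these blocks. Set
\[
f(y,z)=\sigma_y\cdot h_y(P_y(z)).
\]
The points with $x_S=y$ form the \emph{cell} $y$.
\end{definition}

The blocks ensure that a junta gains nothing from a few variables outside $S$. The signs ensure that it loses a lot by omitting many variables of $S$.

\begin{claim}\label{claim:yes}
If $|\bias(h)|\ge\tau-\eta$ throughout the support of $\cH$, then $\corr(f,\cJ_k)\ge\tau-\eta$ throughout the support of $\cD(\cH)$.
\end{claim}
\begin{proof}
For uniform $z$ the string $P_y(z)$ is uniform. So~\eqref{eq:corr} gives $\corr(f,\cJ_S)=\E_y|\bias(h_y)|$.
\end{proof}

\begin{claim}\label{claim:no}
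Let $\mu=\E_{h\sim\cH}|\bias(h)|$. With probability $1-o(1)$ over $f\sim\cD(\cH)$:
\begin{enumerate}[label=(\alph*),noitemsep]
\item $\corr(f,\cJ_k)\le\max\{\mu,2^{-b/2}\}+\eta$;
\item $\corr(f,\cJ_{k'})\le\mu+\ell\,2^{-b}+\eta$ for every $k'\le b\ell/2$.
\end{enumerate}
\end{claim}
\begin{proof}
Condition on $S$. For fixed $T\subseteq[n]$, changing one of the $2^k$ independent cells changes $\corr(f,\cJ_T)$ by at most $2^{1-k}$. By McDiarmid's inequality, this correlation exceeds its mean by $\eta$ with probability at most $\exp(-\eta^22^{k-1})\le\exp(-2^{k/2-1})$. There are at most $2^{4k^2}$ sets $T$, so it is enough to bound each mean.

Call a cell \emph{exposed} if one of its blocks lies inside $T$. In a cell that is not exposed, $P_y(z)$ stays uniform after the variables of $T\setminus S$ are fixed, so $f_{S\cup T}=\sigma_y\,\bias(h_y)$ on that cell. Hence
\begin{equation}\label{eq:exposed}
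\E\,\corr(f,\cJ_T)\le\E\,\corr(f,\cJ_{S\cup T})\le\mu+\Pr[\text{a given cell is exposed}].
\end{equation}

For (a), let $|T|=k$ and $j=|T\setminus S|=|S\setminus T|$. If $j<b$, no cell is exposed, and~\eqref{eq:exposed} bounds the mean by $\mu$. Suppose $j\ge b$. For each $x$ we can write $f_T(x)=2^{-j}\sum_y\sigma_yc_y$, where $y$ ranges over the $2^j$ cells consistent with $x_{S\cap T}$ and the numbers $c_y\in[-1,1]$ do not depend on the signs. Thus $\E[f_T(x)^2]\le2^{-j}$, and~\eqref{eq:corr} bounds the mean by $2^{-b/2}$.

For (b), let $|T|=k'$. By Fact~\ref{fact:subset}, each block lies inside $T$ with probability at most $(k'/(b\ell))^b\le2^{-b}$. Apply~\eqref{eq:exposed} with a union bound over the $\ell$ blocks.
\end{proof}

\subsection{Indistinguishability}

The \emph{advantage} of an algorithm on two distributions is the absolute difference of its acceptance probabilities. We begin with a general criterion.

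\begin{lemma}\label{lem:pairs}
Let $\cD_Y$ and $\cD_N$ be distributions over functions, each generated by first drawing a variable $\omega$ from a common distribution. For each $\omega$, let some $q$-tuples of points be designated as \emph{good}. Suppose that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item for every $\omega$ and all good $X,X'$, the restriction of $f$ to the points of $X$ and $X'$ has the same distribution under $\cD_Y$ and $\cD_N$, conditioned on $\omega$;
\item every fixed tuple is good with probability at least $1-\delta$ over $\omega$.
\end{enumerate}
Then every non-adaptive $q$-query quantum algorithm has advantage at most $4\sqrt\delta$.
\end{lemma}
\begin{proof}
Let $(\psi,A)$ be the algorithm, and let $\psi_\omega$ be the projection of $\psi$ onto the tuples that are good for $\omega$. Since $\psi$ does not depend on $\omega$, (ii) gives
\[
\E_\omega\|\psi-\psi_\omega\|^2=\sum_{X,a}\|\psi_{X,a}\|^2\,\Pr_\omega[X\text{ is not good}]\le\delta .
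\]
Both vectors have norm at most $1$, so for every $f$,
\[
\big|\langle O_f\psi,AO_f\psi\rangle-\langle O_f\psi_\omega,AO_f\psi_\omega\rangle\big|\le2\|\psi-\psi_\omega\| .
\]
Replacing $\psi$ by $\psi_\omega$ therefore changes each of the two acceptance probabilities by at most $2\sqrt\delta$.

For fixed $\omega$, the quantity $\langle O_f\psi_\omega,AO_f\psi_\omega\rangle$ is a linear combination of products $f_{X,a}f_{X',a'}$ with $X,X'$ good, and its coefficients do not depend on $f$. By (i), its conditional expectation is the same under both distributions.
\end{proof}

For the distributions $\cD(\cH)$ we take $\omega=S$. A tuple is good if any two of its points that lie in a common cell are at distance less than $d$.

\begin{claim}\label{claim:good}
A fixed $q$-tuple is good with probability at least $1-q^2e^{-kd/n}$. For each cell $y$, the map $P_y$ sends the points of a good tuple in that cell to a cluster.
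\end{claim}
\begin{proof}
Two points share a cell exactly when $\overline S$ contains all coordinates in which they differ. If they are at distance at least $d$, Fact~\ref{fact:subset} bounds the probability of this by $(1-k/n)^d\le e^{-kd/n}$. A union bound over pairs gives the first statement. The second holds because flipping a bit of $z$ flips one bit of $P_y(z)$, so $P_y$ does not increase distances.
\end{proof}

\begin{lemma}\label{lem:indist}
Let $\cG,\cB$ be the gadgets of Lemma~\ref{lem:gadget} for $\tau$, and let $0\le p\le\tau^2$. The advantage of a non-adaptive $q$-query quantum algorithm on $\cD(\cG)$ and $\cD(\cB[p])$ is at most
\[
4q\,e^{-kd/(2n)}+2\sqrt{q(\tau^2-p)} .
\]
\end{lemma}
\begin{proof}
We first compare $\cD(\cG)$ with $\cD(\cB[\tau^2])$. Fix $S$ and two good tuples, and condition on all signs and partitions. By Claim~\ref{claim:good}, the values of $f$ on the two tuples within cell $y$ are determined by the values of $h_y$ on two fixed clusters. By Lemma~\ref{lem:gadget}(ii), these have the same distribution in both cases. The functions $h_y$ are independent, so condition (i) of Lemma~\ref{lem:pairs} holds. Condition (ii) holds with $\delta=q^2e^{-kd/n}$. This gives the first term.

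Next we compare $\cD(\cB[\tau^2])$ with $\cD(\cB[p])$. The two gadgets can be coupled to differ with probability at most $\tau^2-p$. Using the same $S$, signs and partitions, we obtain coupled functions $f,f'$ with $\Pr[f(x)\ne f'(x)]\le\tau^2-p$ for every $x$. Therefore
\[
\E\|O_f\psi-O_{f'}\psi\|^2=4\sum_{X,a}\|\psi_{X,a}\|^2\Pr[f_{X,a}\ne f'_{X,a}]\le4q(\tau^2-p).
\]
The trace distance of two pure states is at most their Euclidean distance. This gives the second term.
\end{proof}

\subsection{Putting Everything Together}

In each proof below, the yes distribution is supported on functions that must be accepted, and a sample from the no distribution must be rejected with probability $1-o(1)$. A correct tester thus has advantage at least $1/3-o(1)$, which exceeds $1/4$ for large $k$.

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
A tester remains correct if $\tau_2$ is decreased. So we may assume $\tau_2=\tau_1^2-\gamma$ with $0\le\gamma\le\tau_1^2/2$. Choose
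\[
J=\lceil2/(1-\theta)\rceil,\qquad b=\lceil2\log(2/\tau_2)\rceil,\qquad \ell=\lfloor k/b\rfloor .
\]
Then $n\le2k$ and $2^{-b/2}\le\tau_2/2$. Also $b=O(\log(2/\tau_1))=O(k^{0.49})$, so $\ell=\Omega(k^{0.51})$. With constants depending only on $\theta$, we have $d=\Omega(\sqrt\ell)$ and $\eta=2^{-\Omega(\ell)}$. Since $\tau_2\ge2^{-2k^{0.49}-1}$, for large $k$ we have $\eta\le\tau_2/2$ and $\eta\le(1-\theta)/2$.

Set
\[
\tau=\tau_1+\eta\le1-1/J,\qquad p=\tau_2-2\eta\ge0,
\]
and take $\cG,\cB$ from Lemma~\ref{lem:gadget}. By Claim~\ref{claim:yes}, every $f$ drawn from $\cD(\cG)$ has $\corr(f,\cJ_k)\ge\tau_1$. The gadget $\cB[p]$ has $\mu\le p+\eta=\tau_2-\eta$. By Claim~\ref{claim:no}(a), with probability $1-o(1)$ a function drawn from $\cD(\cB[p])$ has
\[
\corr(f,\cJ_k)\le\max\{\tau_2-\eta,\ \tau_2/2\}+\eta\le\tau_2 .
\]
Finally, $\tau^2-p=\gamma+2\tau_1\eta+\eta^2+2\eta$ lies in $[0,\gamma+5\eta]$. By Lemma~\ref{lem:indist}, a $q$-query tester satisfies
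\[
\frac14\le4q\,e^{-d/4}+2\sqrt{q(\gamma+5\eta)} .
\]
Hence $q=\Omega(\min\{e^{d/4},1/\gamma,1/\eta\})$. The theorem follows because $\ell=\Omega(k/\log(2/\tau_1))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Theorems~\ref{thm:qub} and~\ref{thm:cub}. The quantum lower bound is Theorem~\ref{thm:quantum} with $\theta=\tau_1$ and $\gamma=0$.

For the classical lower bound, let $0<\tau_2<\tau_1<1$ be any constants. Define $J,b,\ell,\tau$ by the formulas of the previous proof, with $\theta=\tau_1$. Now $b$ is a constant, so $d=\Omega(\sqrt k)$. Use the gadgets $\cG',\cB'$ of Lemma~\ref{lem:gadget}. By Claim~\ref{claim:yes}, functions from $\cD(\cG')$ have correlation at least $\tau_1$. By Claim~\ref{claim:no}(a), functions from $\cD(\cB')$ have correlation at most $\max\{\eta,\tau_2/2\}+\eta\le\tau_2$ with probability $1-o(1)$.

Fix the randomness of a non-adaptive classical tester, and hence its query tuple. Conditioned on any $S$ for which this tuple is good, the tester sees each $h_y$ on one cluster, so its answers have the same distribution in both cases. By Claim~\ref{claim:good}, its advantage is at most $q^2e^{-d/2}$. Thus $q=2^{\Omega(\sqrt k)}$.
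\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
Choose $J=\lceil2/(1-\tau_1)\rceil$, $b=\lceil2\log k'\rceil$ and $\ell=\lceil2k'/b\rceil$. For large $k$ we have $2k'\le b\ell\le3k'$, $n\le4k'$, $\ell\,2^{-b}\le1/k'$ and $\eta=o(1)$. Take $\cG,\cB$ for $\tau=\tau_1+\eta$.

Functions from $\cD(\cG)$ have $\corr(f,\cJ_k)\ge\tau_1$. By Claim~\ref{claim:no}(b), with probability $1-o(1)$ a function from $\cD(\cB[\tau^2])$ has
\[
\corr(f,\cJ_{k'})\le\tau^2+2\eta+1/k'=\tau_1^2+o(1)<\tau_2 .
\]
Lemma~\ref{lem:indist} with $p=\tau^2$ gives $q\ge e^{kd/(2n)}/16$, and $kd/n=\Omega(k/\sqrt{k'\log k'})$.
\end{proof}

\section{Tolerant Monotonicity Testing}\label{sec:mono}

Following~\cite{CDLNS24}, we define the cells by a random monotone DNF. We then insert gadgets that agree on two clusters and apply Lemma~\ref{lem:pairs}. Monotonicity refers to the order $-1<+1$.

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
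Put $\ell=\lfloor\sqrt n\rfloor$, $\beta=1/1000$ and $d=\lfloor\beta\sqrt\ell\rfloor$. In this proof, clusters are defined using this value of $d$.

\emph{Gadgets.} For $s\in\{\pm1\}^4$, define $g_s:\{0,1\}^\ell\to\{\pm1\}$ by $g_s(z)=s_j$ if $\pos(z)\in[\frac{j-1}4,\frac j4-\beta)$ for some $j\in[4]$, and $g_s(z)=+1$ otherwise. The yes gadget draws $s$ uniformly among vectors with product $-1$, and the no gadget among vectors with product $+1$. In both cases any two coordinates of $s$ are uniform and independent. By Fact~\ref{fact:pos}, a cluster meets at most one of the four intervals. So the gadgets agree on the union of any two clusters.

Let $r(s)$ be the least number of entries that must be changed to make $s$ nondecreasing. We claim that the distance of $g_s$ from monotonicity is within $4\beta+o(1)$ of $r(s)/4$. The upper bound holds because every nondecreasing function of $\pos$ is monotone.

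For the lower bound, let $Q_j$ be the union of the Hamming layers whose positions lie entirely in the $j$th interval. It has measure $1/4-\beta\pm o(1)$. Choose one layer from each $Q_j$ with probability proportional to its size, and intersect these four layers with a uniformly random maximal chain. This gives points $z_1\le z_2\le z_3\le z_4$ with $z_j$ uniform in $Q_j$. Every monotone function differs from $g_s$ on at least $r(s)$ of them. Taking expectations, the distance is at least $r(s)(1/4-\beta-o(1))$, which proves the claim.

On the eight vectors with product $-1$, the values of $r$ are $0,0,1,1,1,1,1,1$. On the eight with product $+1$ they are $0,0,0,1,1,1,2,2$. For large $n$, the expected distance from monotonicity is therefore at most $6/32+0.005<0.195$ for the yes gadget and at least $7/32-0.005>0.213$ for the no gadget.

\emph{Hard distributions.} Draw a uniformly random $\ell$-subset $U\subseteq[n]$, and write $x=(y,z)$ with $z=x_U$. Draw $2^\ell$ independent uniformly random $\ell$-subsets of $\overline U$, called terms. The string $y$ satisfies a term if it equals $1$ on all of its coordinates. Cell $i$ consists of the points for which $y$ satisfies term $i$ and no other term.

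Let $\alpha_n$ be the probability, over the terms and a uniform point, that the point lies in a cell. A constant fraction of the strings $y$ have weight within $\sqrt n$ of $(n-\ell)/2$. Such a string satisfies each term independently with probability $2^{-\ell}(1\pm O(1/\sqrt n))^\ell=\Theta(2^{-\ell})$. Hence $\alpha_n\ge\alpha$ for an absolute constant $\alpha\in(0,1]$ and all large $n$.

Independently for each $i$, let $h_i$ be drawn from the gadget with probability $\alpha/\alpha_n$, and let it be the constant $+1$ otherwise. Define $f(y,z)$ to be $-1$ if $y$ satisfies no term, $h_i(z)$ on cell $i$, and $+1$ if $y$ satisfies at least two terms.

Replacing each $h_i$ by a nearest monotone function makes $f$ monotone. Conversely, a monotone function stays monotone when $y$ is fixed. So the distance of $f$ from monotonicity is exactly the sum of the distances of the $h_i$, weighted by the measures of their cells. Its mean is below $0.195\alpha$ in the yes case and above $0.213\alpha$ in the no case.

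Condition on $U$, which does not affect these means. Changing one term together with its function alters $f$ on at most a $2^{1-\ell}$ fraction of points. By McDiarmid's inequality, the distance is within $o(1)$ of its mean with probability $1-o(1)$. Thus a tester for $\eps_1=0.2\alpha$ and $\eps_2=0.21\alpha$ has advantage at least $1/3-o(1)$.

\emph{Indistinguishability.} Let $\omega$ consist of $U$ and the terms. Call a tuple good if any two of its points in a common cell differ in fewer than $d$ coordinates of $U$. Two good tuples see each $h_i$ on two clusters, and $\omega$ determines all values outside the cells. So condition (i) of Lemma~\ref{lem:pairs} holds.

For condition (ii), fix two points at distance $D$. If $D\le dn/(2e\ell)$, then by Fact~\ref{fact:subset} they differ in at least $d$ coordinates of $U$ with probability at most $\binom Dd(\ell/n)^d\le2^{-d}$.

Otherwise $D=\Omega(n^{3/4})$. For any $U$, the parts $y,y'$ of the two points then differ in at least $D-\ell\ge D/2$ coordinates. After exchanging them if necessary, there are at least $D/4$ coordinates where $y$ is $1$ and $y'$ is $0$. Conditioned on $y$ satisfying exactly term $i$, that term is a uniformly random $\ell$-subset of the ones of $y$. By Fact~\ref{fact:subset}, $y'$ satisfies it with probability at most $(1-D/(4n))^\ell=2^{-\Omega(n^{1/4})}$.

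A union bound over pairs gives (ii) with $\delta=q^2\,2^{-\Omega(n^{1/4})}$. Lemma~\ref{lem:pairs} now forces $q=2^{\Omega(n^{1/4})}$.
\end{proof}

\end{document}
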